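\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Pp}{P^{\mathrm{prl}}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Standard Deep ReLU Networks Have Unbounded Duality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
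\maketitle

\begin{abstract}
Wang, Ergen and Pilanci proved that minimum norm training has no duality gap for deep networks with parallel branches, and that it can have one for standard deep linear networks. They left standard deep ReLU networks open. We show that, at every depth $L\ge3$, the ratio of the primal to the dual value of a standard ReLU network is unbounded. This holds with unlimited width, one output, nonnegative labels and input dimension $2L-2$. The result is sharp: simulating $m$ parallel branches increases the cost by a factor of at most $m^{L/2-1}$, and neither the exponent nor the constant can be improved. We also determine how the gap grows with depth on every dataset. The ratio is $\Theta(2^{L/2})$ unless all labels lie on one ray, in which case it stays bounded. As a consequence of the first result, the representation cost of deep scalar ReLU networks is not equivalent to any seminorm. Finally, we compute the gap exactly for rank-one data, which corrects an earlier claim that it vanishes there.
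\end{abstract}

\section{Introduction}

Training a neural network with weight decay is a non-convex problem, while its Lagrangian dual is convex. If the two problems have the same value, the dual certifies global optimality and describes the optimal weights. This is the case for sufficiently wide two-layer ReLU networks \citep{PE20,EP21a} and for deep linear networks with one output \citep{EP21b}.

For deeper networks the architecture matters. \citet{ZSS19} showed that adding parallel branches reduces the duality gap, and \citet{EP21c} obtained exact convex programs for three-layer parallel networks. \citet{WEP23} proved strong duality for suitably regularized parallel networks of any depth. They also computed the gap of standard deep linear networks, which can be positive when there are several outputs. For standard ReLU networks with three or more layers they treated only rank-one data, and they listed the general case as unresolved.

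A second line of work studies the least weight norm needed to represent a function. \citet{NTS15} gave a sufficient condition for this cost to be convex at unbounded width, which the Frobenius norm meets only at depth two. The result closest to ours is due to \citet{OP26}. They proved that weight decay at depth $L$ induces a $(2/L)$-seminorm, whose unit ball is non-convex if $L\ge3$ and the input and output dimensions are both at least two. A non-convex ball may still lie within a constant factor of a convex one, as it does for deep linear networks of fixed dimensions. We are not aware of an earlier result that rules this out for ReLU networks. The path norm, in contrast, is convex at every depth \citep{EW20,NN26}. At large depth, weight decay is known to favor low-rank layers \citep{TVS23,J23}.

\subsection{Contributions}
Let $P_L$ and $D_L$ be the primal and dual values for a standard $L$-layer ReLU network of unrestricted width, as defined in Section~\ref{sec:arch}. Table~\ref{tab} compares our results with earlier work.
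\begin{itemize}
\item At every depth $L\ge3$, \textbf{the ratio $P_L/D_L$ is unbounded}, already for one output and a fixed input dimension. The largest possible advantage of $m$ parallel branches over a standard network is \textbf{exactly $m^{L/2-1}$}.
\item On every dataset whose labels do not lie on one ray, \textbf{$P_L/D_L=\Theta(2^{L/2})$}. On all other datasets the ratio is bounded in $L$. In particular, strong duality fails for every binary classification dataset once the network is deep enough.
\item For rank-one data and one output, we give $P_L$ and $D_L$ in \textbf{closed form}. The gap can be positive with two samples and three layers, contrary to Theorem~5 of \citet{WEP23}.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
setting & linear activation \citep{WEP23} & ReLU activation (this paper)\\
\midrule
fixed $L\ge3$, one output & $1$ & unbounded\\
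fixed data, $L\to\infty$ & $\Theta(r^{L/2})$ & $\Theta(2^{L/2})$ or $\Theta(1)$\\
rank-one data, one output & $1$ & explicit, up to $2^{L/2-1}$\\
\bottomrule
\end{tabular}
\caption{The ratio of primal to dual value for standard networks, with $r=\operatorname{rank}(\X^\dagger\Y)$. For parallel networks with enough branches the ratio is $1$ in every case.}\label{tab}
\end{table}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $(z)_+=\max\{z,0\}$, applied entrywise. The norm $\|\cdot\|$ is Euclidean and $\ind[\cdot]$ is the indicator of a statement. The data matrix $\X\in\R^{N\times d}$ has rows $x_i$, and the label matrix $\Y\in\R^{N\times K}$ has rows $y_i$. A \emph{ray} is a set $\{sa:s\ge0\}$. A dataset is \emph{consistent} if $\Y\ne0$ and $x_i=sx_j$ with $s\ge0$ implies $y_i=sy_j$. Since ReLU networks are positively homogeneous, this implication is necessary for interpolation.

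\subsection{Motivations and Background}
For standard linear networks, Theorem~3 of \citet{WEP23} gives the ratio of primal to dual value as
\[
\frac{\big(\sum_{i=1}^r\sigma_i^{2/L}\big)^{L/2}}{\sum_{i=1}^r\sigma_i}\le r^{L/2-1},
\]
where $\sigma_1,\dots,\sigma_r$ are the nonzero singular values of $\X^\dagger\Y$. The gap arises because $r$ independent directions must pass through every layer. It is bounded in terms of $L$ and $K$, and it vanishes when $K=1$.

This argument does not carry over to ReLU networks. A ReLU network can compress a finite dataset into two coordinates and decode it later, and one neuron can play different roles on different samples. We therefore ask:
\begin{center}
\emph{At a fixed depth, is the dual within a constant factor of the primal?}\\[2pt]
\emph{On a fixed dataset, how does the gap depend on the depth?}
\end{center}

\subsection{Organization}
Section~\ref{sec:arch} defines the problems and states the main result. Section~\ref{sec:fixed} answers the first question. Section~\ref{sec:deep} answers the second and treats rank-one data. The proofs are in the appendices.

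\section{Standard and parallel ReLU architectures}\label{sec:arch}

A standard network of depth $L$, and the cost of its weights, are
\[
f(x)=\big(\cdots\big((x\W_1)_+\W_2\big)_+\cdots\big)_+\W_L,\qquad \Pi(f)=\prod_{l=1}^L\|\W_l\|_F .
\]
Depth one means a linear map. The hidden widths are finite but otherwise arbitrary. The primal value is
\begin{equation}\label{eq:P}
P_L=P_L(\Y)=\inf\{\Pi(f): f\text{ has depth }L,\ f(\X)=\Y\}.
\end{equation}
For $L\ge2$, let
\[
\cV_L=\{(g(\X))_+ : g\text{ has depth }L-1\text{ and one output},\ \Pi(g)\le1\}\subset\R^N .
\]
The dual value, and the value of the parallel network with $m$ branches, are
\begin{align}
D_L&=\sup\big\{\tr(\bL^T\Y):\ \|\bL^Tv\|\le1\text{ for all }v\in\cV_L\big\},\label{eq:D}\\
\Pp_{L,m}&=\inf\Big\{\sum_{j=1}^m\|a_j\|:\ \sum_{j=1}^mv_ja_j^T=\Y,\ v_j\in\cV_L,\ a_j\in\R^K\Big\}.\label{eq:Q}
\end{align}

These are the problems of \citet{WEP23} with the scale factored out. Their subproblem bounds each of the first $L-2$ layers by $t$ in Frobenius norm. By rescaling, its primal and dual values are $t^{-(L-2)}P_L$ and $t^{-(L-2)}D_L$, so their ratio is $P_L/D_L$ for every $t$. After optimizing $t$, the least weight decay $\frac12\sum_l\|\W_l\|_F^2$ of an interpolant is $\frac L2P_L^{2/L}$, and the dual lower bound on it is $\frac L2D_L^{2/L}$. Their strong duality theorem for parallel ReLU networks states that $\Pp_{L,m}=D_L$ for $m\ge KN+1$.

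We collect some standard facts. Part (i) is the $(2/L)$-triangle inequality \citep[see][]{OP26}, and part (iv) is a width bound of the kind proved by \citet{JGHG22}.

\begin{lemma}\label{lem:basic}
Let $L\ge2$.
\begin{enumerate}
\item[(i)] $P_L(\Y+\Y')^{2/L}\le P_L(\Y)^{2/L}+P_L(\Y')^{2/L}$.
\item[(ii)] $P_L((y)_+)\le P_{L-1}(y)$ for $y\in\R^N$, and $D_{L+1}\le D_L$.
\item[(iii)] $D_L\le\Pp_{L,m}$ and $D_L\le P_L\le m^{L/2-1}\Pp_{L,m}$ for every $m$.
\item[(iv)] The values \eqref{eq:P}--\eqref{eq:Q} do not change if the arbitrary hidden widths are fixed to any numbers that are at least $N(N+1)/2+1$.
\end{enumerate}
\end{lemma}

\begin{theorem}[main result]\label{thm:main}
Standard ReLU networks satisfy the following.
\begin{enumerate}
\item[(a)] Fix $L\ge3$. Over consistent datasets with $d=2L-2$, $K=1$ and nonnegative labels,
\[
\sup\frac{P_L}{D_L}=\infty,\qquad\text{and}\qquad \sup\frac{P_L}{\Pp_{L,m}}=m^{L/2-1}\quad\text{for every }m\ge1 .
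\]
\item[(b)] Fix any consistent dataset. If the labels do not lie on one ray, there is $c>0$ such that
\[
c\,2^{L/2}\le \frac{P_L}{D_L}\le 6N^{9/2}\,2^{L/2}\qquad\text{for all }L\ge3 .
\]
If they lie on one ray, then $P_L/D_L\le16N^{9/2}$ for all $L\ge3$.
\end{enumerate}
\end{theorem}

\section{ReLU networks of fixed depth}\label{sec:fixed}

\subsection{The largest possible gap}

\begin{theorem}\label{thm:fixed}
Let $L\ge3$, $m\ge1$ and $0<\varepsilon<1$. There is a dataset with $d=2L-2$, $K=1$ and nonnegative labels such that
\[
(1-\varepsilon)m\le D_L\le\Pp_{L,m}\le(1+\varepsilon)m,\qquad P_L\ge(1-\varepsilon)m^{L/2},\qquad D_{L-1}\ge1/\varepsilon .
\]
The lower bound on $P_L$ remains true if every neuron has a bias that is free of cost.
\end{theorem}

Together with Lemma~\ref{lem:basic}(iii), this proves Theorem~\ref{thm:main}(a). On these datasets, placing the $m$ branches side by side is an almost optimal standard network. The connections between branches, which only the standard architecture has, save almost nothing.

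The bound on $D_{L-1}$ is a by-product. With $m=1$, it shows that removing one layer can increase the cost by an arbitrary factor, at every depth $L\ge3$ and in a fixed dimension. Separations in norm between depths two and three were proved by \citet{OWSS20} and \citet{POWSS24}.

The theorem also has a consequence in function space. Recall that a $p$-seminorm, for $0<p\le1$, is an absolutely homogeneous function whose $p$-th power is subadditive.

\begin{corollary}\label{cor:norm}
Let $L\ge3$, and let $\Omega$ be a neighborhood of the origin in $\R^n$ with $n\ge2L-3$. Let $\cR(f)$ be the infimum of $\Pi$ over depth-$L$ networks with biases that represent $f:\Omega\to\R$. The biases may be free, or counted as extra rows of the weight matrices. Then $\cR$ is not within constant factors of any $p$-seminorm with $p>2/L$. In particular, it is not equivalent to a seminorm.
\end{corollary}

Thus the exponent $2/L$ found by \citet{OP26} is optimal in these dimensions, even for one output and even up to equivalence.

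\subsection{Construction of the data}

The labels in Theorem~\ref{thm:fixed} are a sum of $m$ chains of ReLU neurons. We arrange the samples so that, on a typical cluster of them, each neuron of any network contributes to only one chain. Every layer must then divide its squared norm among the $m$ chains, and this costs a factor $\sqrt m$ per layer.

Let $H=L-1$. We work in $\R^{2H-1}$ with coordinates $z_1,\dots,z_H,u_1,\dots,u_{H-1}$, and $e_l$ is the unit vector of the coordinate $z_l$. A point $x$ enters the network as $(1,x)\in\R^{2L-2}$. Define
\[
\cG_1=\{b+\langle w,x\rangle:\ \|w\|\le1\},\qquad
\cG_{l+1}=\Big\{b+\sum_ka_k(g_k)_+:\ g_k\in\cG_l,\ \sum_k|a_k|\le1\Big\},
\]
where $b\in\R$ is arbitrary and the sums are finite. These are path norm balls, and their members are $1$-Lipschitz. Let $\cT_l$ be the vector space of functions
\[
\varphi(z_1,\dots,z_l)+\langle w,x\rangle,
\]
with $\varphi$ and $w$ arbitrary. Thus $\cT_0$ is the space of affine functions. For a finite set $S$, put $\dist_S(g,\cT_l)=\min_{T\in\cT_l}\max_S|g-T|$. This is a seminorm in $g$. Finally, the \emph{zoom} of $g$ at a point $p$ and scale $\delta>0$ is
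\[
g^{p,\delta}(\xi)=\delta^{-1}g(p+\delta\xi).
\]
Zooming is linear, commutes with $(\cdot)_+$, and preserves $\cG_l$, $\cT_l$ and Lipschitz constants.

The first ingredient is a family of tests, one for each chain and layer. A neuron whose input is linear in $z_l$ can pass only one of the $m$ tests of layer $l$.

\begin{proposition}\label{prop:tests}
Let $m\ge1$ and $\kappa,\theta\in(0,1)$. There are a finite set $Z\subset\operatorname{span}(e_1,\dots,e_H)$ containing $0$ and $e_1$, numbers $c_{l,j}>0$, and linear functionals $\lambda_{l,j}$ on $\R^Z$ for $0\le l\le H$ and $j\in[m]$, with the following properties. The functionals vanish on constants, $\lambda_{0,j}(g)=g(e_1)-g(0)$, and:
\begin{enumerate}
\item[(i)] The chains defined by $F_{1,i}=(z_1-c_{1,i})_+$ and $F_{l,i}=\big(F_{l-1,i}+\kappa(z_l-c_{l,i})\big)_+$ satisfy $\lambda_{H,j}(F_{H,i})=\ind[i=j]$.
\item[(ii)] For every $l\in[H]$ and every $1$-Lipschitz $g$, there is $o\in[m]$ such that, for all $j\in[m]$,
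\[
|\lambda_{l,j}((g)_+)|\le\ind[j=o]\,|\lambda_{l-1,j}(g)|+\theta+2^{L+1}\dist_Z(g,\cT_{l-1}).
\]
\item[(iii)] $|\lambda_{H,j}(g)|\le2^L\dist_Z(g,\cT_{H-1})$ for every $g$.
\end{enumerate}
\end{proposition}

On $Z$ alone, nothing forces the input of a neuron in layer $l$ to be linear in $z_l$. The second ingredient enforces this by placing many small copies of $Z$ along nested moment curves.

\begin{proposition}\label{prop:hide}
There is a constant $C_L$, depending only on $L$, with the following property. Let $Z\subset\operatorname{span}(e_1,\dots,e_H)$ be finite with $0\in Z$, and let $\eta\in(0,1)$. Then there are $\delta\in(0,\eta]$ and a finitely supported random point $\omega$, with $z_1(\omega)=0$, such that for every $l\in[H]$:
\begin{enumerate}
\item[(i)] $\E\,\dist_Z(g^{\omega,\delta},\cT_{l-1})\le\eta$ for all $g\in\cG_l$.
\item[(ii)] Some depth-$l$ network with $\Pi\le C_L$ maps $(1,\omega+\delta\xi)$ to $(1,\delta z_l(\xi))$, for all values of $\omega$ and all $\xi\in Z$.
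\end{enumerate}
\end{proposition}

By (ii), the local coordinate $z_l$ is available to layer $l$ at bounded cost. By (i), the earlier layers of a network of bounded cost have not yet used it nonlinearly, whatever their width. Making a layer act linearly on a chosen part of the domain is a known way to prove lower bounds; see for instance \citet{S26}, where it relies on a bound on the width. Here we average over the copies instead, so that the error depends only on the weights.

The dataset of Theorem~\ref{thm:fixed} has
\begin{equation}\label{eq:data}
\text{samples }(1,\omega+\delta\xi)\quad\text{with labels}\quad\delta\sum_{i=1}^mF_{H,i}(\xi),
\end{equation}
where $\omega$ ranges over its support and $\xi$ over $Z$. By Proposition~\ref{prop:hide}(ii) a sample determines $\xi$, so the labels are well defined. The proofs are in Appendix~\ref{app:fixed}.

\section{ReLU networks of growing depth}\label{sec:deep}

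\subsection{Arbitrary data}

For vectors $a$ and $b$, define
\[
A(a,b)=\sqrt{\|a\|^2\|b\|^2-\langle a,b\rangle_+^2}\,.
\]
This is the area of the parallelogram they span if their angle is acute, and $\|a\|\|b\|$ otherwise. It vanishes exactly when $a$ and $b$ lie on one ray. We show that a layer of unit Frobenius norm reduces $A$ by a factor of at least two, which gives a lower bound on the primal value.

\begin{proposition}\label{prop:lower}
Let $L\ge2$. If $A(x_i,x_j)>0$, then $P_L\ge2^{L/2}\sqrt{A(y_i,y_j)/A(x_i,x_j)}$.
\end{proposition}

For the upper bound, let $\Gamma$ be the least constant such that
\[
\|sy_i-s'y_j\|\le\Gamma\,\|sx_i-s'x_j\|\qquad\text{for all }i,j\text{ and all }s,s'\ge0 .
\]
It is finite and positive for consistent data.

\begin{proposition}\label{prop:upper}
For consistent data and $L\ge3$,
\[
\Gamma\le D_L\le P_3\le16N^{9/2}\,\Gamma,\qquad P_L\le16N^{9/2}\,2^{(L-3)/2}\,\Gamma .
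\]
If the labels lie on one ray, then $P_L\le P_3$.
\end{proposition}

The construction combines two known devices: interpolation after projecting onto a line \citep{ZBHRV17}, and padding with narrow identity layers \citep{TVS23,J23}. What we add is control of its cost by the dual value.

The two propositions prove Theorem~\ref{thm:main}(b). The upper bounds follow from $D_L\ge\Gamma$ and $16\cdot2^{-3/2}<6$. If the labels do not lie on one ray, some pair has $A(y_i,y_j)>0$, and consistency gives $A(x_i,x_j)>0$. The lower bound then follows from Proposition~\ref{prop:lower} and $D_L\le P_3$.

For such data $(P_L/D_L)^{2/L}\to2$. At large depth, the dual therefore certifies one half of the optimal weight decay, regardless of the ranks of $\X$ and $\Y$. The depth at which a gap must appear is logarithmic.

\begin{corollary}\label{cor:class}
Suppose that the samples have unit norm and that the labels are $\pm1$, with both signs present. Let $\Delta>0$ be the least distance between samples with different labels. Then $P_L>D_L$ whenever $L>9\log_2N+2\log_2(1/\Delta)+10$.
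\end{corollary}

\subsection{Rank-one data}

\begin{theorem}\label{thm:rank1}
Let $\X=ca^T$, where $\|a\|=1$ and $c\in\R^N$ has entries of both signs. Consistent scalar labels have the form $\alpha(c)_++\beta(-c)_+$. For such labels and every $L\ge3$,
\[
D_L=|\alpha|+|\beta|,\qquad
P_L=\begin{cases}|\alpha|+|\beta|,&\alpha\beta\ge0,\\[2pt] \big(|\alpha|^{2/L}+|\beta|^{2/L}\big)^{L/2},&\alpha\beta<0.\end{cases}
\]
\end{theorem}

For example, $\X=\Y=(1,-1)^T$ gives $P_3=2\sqrt2$ and $D_3=2$. Theorem~5 of \citet{WEP23} asserts strong duality for three-layer scalar networks on all rank-one data. When $c$ has both signs, this is true if and only if $\alpha\beta\ge0$. Their results on parallel networks are not affected.

\section{Conclusion}

For standard ReLU networks with three or more layers, the convex dual does not approximate the training problem within any constant factor, even for one output and unlimited width. The worst-case loss against $m$ parallel branches is exactly $m^{L/2-1}$. On a fixed dataset the gap grows like $2^{L/2}$, unless the labels lie on one ray.

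Two quantitative questions remain open. The datasets of Theorem~\ref{thm:fixed} are very large, and we have not determined the worst gap as a function of $N$; Theorem~\ref{thm:main}(b) shows that it is at most polynomial at each depth. We also do not know whether an input dimension independent of $L$ suffices for an unbounded gap.

\appendix

\section{Proofs of main results for fixed depth}\label{app:fixed}

\subsection{Proof of Proposition~\ref{prop:tests}}

\paragraph{Construction.} Let $Z_0=\{0,e_1\}$ and $\lambda_{0,j}(g)=g(e_1)-g(0)$. Suppose that $Z_{l-1}$ and the functionals $\lambda_{l-1,j}$ on it are defined. Let $R=\max_{\xi\in Z_{l-1}}\|\xi\|_1\ge1$, and choose an integer
\[
B\ge\max\{2^{l+3}R/\theta,\ R/\kappa\}.
\]
The \emph{radii} of level $l$ are the $B$ numbers $B,B^2,\dots,B^B$. Put $c_{l,j}=3jB^B$, so that the \emph{windows} $[c_{l,j}-B^B,c_{l,j}+B^B]$, $j\in[m]$, are disjoint. Define
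\begin{equation}\label{eq:lambda}
\lambda_{l,j}(g)=\frac1B\sum_{r}\Big[\lambda_{l-1,j}\big(g(\cdot+(c_{l,j}+r)e_l)\big)-\lambda_{l-1,j}\big(g(\cdot+(c_{l,j}-r)e_l)\big)\Big],
\end{equation}
where $r$ ranges over the radii. Let $Z_l$ be the union of $Z_{l-1}$ and all its translates by $(c_{l,j}\pm r)e_l$. Finally, let $Z=Z_H$. By induction, $\lambda_{l,j}$ vanishes on constants and
\begin{equation}\label{eq:l1}
|\lambda_{l,j}(g)|\le2^{l+1}\max_{Z_l}|g| .
\end{equation}

\paragraph{Proof of (i).} We show that $\lambda_{l,j}(F_{l,i})=\ind[i=j]$ by induction on $l$. Every shift $s=c_{l,j}\pm r$ satisfies $|s-c_{l,i}|\ge B$. The two shifts $c_{l,j}\pm r$ lie on opposite sides of $c_{l,i}$ if $i=j$, and on the same side otherwise.

For $l=1$ we have $\lambda_{0,j}(F_{1,i}(\cdot+se_1))=\ind[s>c_{1,i}]$, and the claim follows. Let $l\ge2$. On $Z_{l-1}$ we have $z_l=0$ and $0\le F_{l-1,i}\le R\le\kappa B$, and $F_{l-1,i}$ does not depend on $z_l$. Hence, on $Z_{l-1}$, the function $F_{l,i}(\cdot+se_l)$ is zero if $s<c_{l,i}$, and is $F_{l-1,i}$ plus a constant if $s>c_{l,i}$. By \eqref{eq:lambda}, $\lambda_{l,j}(F_{l,i})=\ind[i=j]\,\lambda_{l-1,j}(F_{l-1,i})$.

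\paragraph{Proof of (ii).} Let $T\in\cT_{l-1}$ attain $\zeta=\dist_Z(g,\cT_{l-1})$. There is $a\in\R$ with $T(\cdot+se_l)=T+as$ for all $s$. For $\xi\in Z_{l-1}$ and every shift $s$ in \eqref{eq:lambda}, it follows that
\[
|g(\xi+se_l)-g(\xi)-as|\le2\zeta .
\]
Put $\psi_j(s)=\lambda_{l-1,j}((g+as)_+)$ and $\Psi_j(r)=\psi_j(c_{l,j}+r)-\psi_j(c_{l,j}-r)$. By \eqref{eq:l1},
\begin{equation}\label{eq:psi}
\Big|\lambda_{l,j}((g)_+)-\frac1B\sum_r\Psi_j(r)\Big|\le2^{l+2}\zeta\le2^{L+1}\zeta .
\end{equation}
If $a=0$, then $\Psi_j=0$ and we are done. Otherwise let $s_0=-g(0)/a$, $h=R/|a|$ and $J=[s_0-h,s_0+h]$. Since $|g-g(0)|\le R$ on $Z_{l-1}$ and $\lambda_{l-1,j}$ vanishes on constants, we have:
\begin{itemize}
\item $|\psi_j|\le2^lR$, and $\psi_j$ is $2^l|a|$-Lipschitz;
\item $\psi_j=0$ on one side of $J$, and $\psi_j=\lambda_{l-1,j}(g)$ on the other side.
\end{itemize}
Let $o$ be the index of the window that contains $s_0$, or $o=1$ if there is none. Fix $j$ and divide the radii into three groups.
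\begin{enumerate}
\item Radii with $r\le h/B$. The Lipschitz bound gives $|\Psi_j(r)|\le2^{l+1}R/B$.
\item Radii with $r>h/B$ for which at least one of $c_{l,j}\pm r$ lies in $J$. These radii are within $h$ of $|s_0-c_{l,j}|$. Three of them would span more than $(B^2-1)h/B>2h$, so there are at most two. Each has $|\Psi_j(r)|\le2^{l+1}R$.
\item All other radii. Here $\Psi_j(r)=0$ unless $J$ lies between $c_{l,j}-r$ and $c_{l,j}+r$. In that case $j=o$ and $|\Psi_j(r)|=|\lambda_{l-1,j}(g)|$.
\end{enumerate}
Averaging over the radii gives
\[
\frac1B\sum_r|\Psi_j(r)|\le\ind[j=o]\,|\lambda_{l-1,j}(g)|+\frac{(2^{l+1}+2^{l+2})R}{B}.
\]
The last term is at most $\theta$. With \eqref{eq:psi}, this proves (ii).

\paragraph{Proof of (iii).} A shift along $e_H$ changes any $T\in\cT_{H-1}$ by a constant. Hence $\lambda_{H,j}(T)=0$ by \eqref{eq:lambda}, and the claim follows from \eqref{eq:l1}. \qed

\subsection{Proof of Proposition~\ref{prop:hide}}

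For $l\in[H-1]$, let $q=2(H-l)$ and define the curve $\gamma_l(t)\in\R^{2H-1}$ by
\[
(u_l,\dots,u_{H-1},z_{l+1},\dots,z_H)=(t,t^2,\dots,t^q),
\]
with all other coordinates equal to zero. We call these $q$ coordinates \emph{moving}. We first treat a single layer.

\begin{lemma}\label{lem:step}
Let $S\subset\{u_1=\dots=u_l=0\}$ be finite with $0\in S$, and let $\tau,\eta>0$. There are an integer $n$, a scale $\delta\in(0,\eta]$ and a constant $M\ge1/\delta$ with the following property. Let $t$ be uniform on the grid $\{0,\frac1n,\dots,\frac{n-1}n\}$, and let $S'=\bigcup_t(\gamma_l(t)+\delta S)$. Then every $1$-Lipschitz $g$ satisfies
\[
\E\,\dist_S\big((g^{\gamma_l(t),\delta})_+,\cT_l\big)\le\frac\tau2+M\dist_{S'}(g,\cT_{l-1}).
\]
\end{lemma}

\begin{proof}
Let $R=\max_{\xi\in S}\|\xi\|$, and choose $n>q$ with $qR/n\le\tau/2$. Vandermonde matrices with distinct nodes are invertible, and the grid is finite. So there is $V=V(n,q)$ such that, if a polynomial of degree at most $q$ is bounded in absolute value by $b$ at $q+1$ grid points, its coefficient vector has norm at most $Vb$. Choose $\delta\in(0,\eta]$ with $VR^2\delta\le\tau/2$, and let $M=1/\delta+VR$.

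Let $T\in\cT_{l-1}$ attain $\zeta=\dist_{S'}(g,\cT_{l-1})$. Since $u_1,\dots,u_{l-1}$ vanish on $S'$, we may write $T=\varphi(z_1,\dots,z_l)+\langle w,x\rangle$ on $S'$, with $w$ supported on the moving coordinates. Write $g_t=g^{\gamma_l(t),\delta}$. On $S$, this function is within $\zeta/\delta$ of
\begin{equation}\label{eq:Tt}
\delta^{-1}\big[\varphi(\delta z_1,\dots,\delta z_l)+\langle w,\gamma_l(t)\rangle\big]+\langle w,\xi\rangle ,
\end{equation}
which belongs to $\cT_l$. Also $|g_t-g_t(0)|\le R$ on $S$. Call $t$ \emph{critical} if $|g_t(0)|\le R$.

Suppose that at most $q$ grid points are critical. For non-critical $t$, the function $(g_t)_+$ equals $0$ on all of $S$ or $g_t$ on all of $S$, so it is within $\zeta/\delta$ of $\cT_l$. For critical $t$, it is within $R$ of a constant. The expectation is at most $qR/n+\zeta/\delta$, as required.

Suppose instead that at least $q+1$ grid points are critical. Since $\gamma_l(t)\in S'$, the polynomial $\varphi(0)+\langle w,\gamma_l(t)\rangle$ is bounded by $\delta R+\zeta$ at each of them. Its non-constant coefficients are the entries of $w$, so $\|w\|\le V(\delta R+\zeta)$. Drop the last term of \eqref{eq:Tt}. For every $t$, we find that $g_t$ is within $\zeta/\delta+R\|w\|$ on $S$ of a function of $z_1,\dots,z_l$ alone. The same is then true of $(g_t)_+$. The expectation is at most $VR^2\delta+M\zeta$, as required.
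\end{proof}

\paragraph{Construction.} Let $S_{H-1}=Z$ and $\tau_{H-1}=\eta$. For $l=H-1,\dots,1$ in this order, apply Lemma~\ref{lem:step} to $S_l$ and $\tau_l$. Call the resulting objects $n_l,\delta_l,M_l,t_l$, and put
\[
S_{l-1}=\bigcup_{t_l}\big(\gamma_l(t_l)+\delta_lS_l\big),\qquad\tau_{l-1}=\frac{\tau_l}{2M_l}.
\]
The set $S_{l-1}$ contains $0$ and lies in $\{u_1=\dots=u_{l-1}=0\}$, so the recursion can continue. Take the $t_l$ independent, let $\sigma_l=\delta_1\cdots\delta_l$ with $\sigma_0=1$, and set
\[
\omega=\sum_{l=1}^{H-1}\sigma_{l-1}\gamma_l(t_l),\qquad\delta=\sigma_{H-1}\le\eta .
\]
The coordinate $z_1$ is never moving, so $z_1(\omega)=0$.

\paragraph{Proof of (i).} Put $g^{[0]}=g$ and $g^{[l]}=(g^{[l-1]})^{\gamma_l(t_l),\delta_l}$, so that $g^{[H-1]}=g^{\omega,\delta}$. We prove by induction on $l=0,\dots,H-1$ that
\begin{equation}\label{eq:ind}
\E\,\dist_{S_l}(g^{[l]},\cT_{k-1})\le\tau_l\qquad\text{for all }k\in[l+1]\text{ and }g\in\cG_k .
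\end{equation}
For $l=0$ this holds because $\cG_1\subset\cT_0$. Let $l\ge1$. If $k\le l$, the last zoom multiplies the distance by at most $1/\delta_l\le M_l$, and $M_l\tau_{l-1}\le\tau_l$.

If $k=l+1$, write $g=b+\sum_ia_i(g_i)_+$ with $g_i\in\cG_l$ and $\sum_i|a_i|\le1$. Condition on $t_1,\dots,t_{l-1}$ and apply Lemma~\ref{lem:step} to each $g_i^{[l-1]}$. Since the distance is a seminorm that vanishes on constants, the left side of \eqref{eq:ind} is at most
\[
\sum_i|a_i|\Big(\frac{\tau_l}2+M_l\,\E\,\dist_{S_{l-1}}(g_i^{[l-1]},\cT_{l-1})\Big)\le\frac{\tau_l}2+M_l\tau_{l-1}=\tau_l .
\]
The case $l=H-1$ of \eqref{eq:ind} is (i).

\paragraph{Proof of (ii).} Put $x^{(H-1)}=\delta\xi$ and $x^{(l-1)}=\sigma_{l-1}\gamma_l(t_l)+x^{(l)}$. Then $x^{(0)}=\omega+\delta\xi$ and $x^{(l)}\in\sigma_lS_l$. In particular, $u_l(x^{(l-1)})=\sigma_{l-1}t_l$.

For $1\le k\le q$, the piecewise linear interpolant of $t^k$ at the multiples of $1/n_l$ in $[0,1]$ is convex, with slopes in $[0,k]$. It therefore has the form $\sum_{i=0}^{n_l-1}b_i(t-i/n_l)_+$ with $b_i\ge0$ and $\sum_ib_i\le k$. Hence
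\[
\sigma_{l-1}t_l^k=\sum_ib_i\big(u_l(x^{(l-1)})-\sigma_{l-1}i/n_l\big)_+ .
\]
Each neuron here acts on $(1,x^{(l-1)})$ with a weight vector of norm at most $\sqrt2$. Each of the $d=2L-2$ input coordinates can be copied as $s=(s)_+-(-s)_+$. We obtain a two-layer network that maps $(1,x^{(l-1)})$ to $(1,x^{(l)})$. The sum over its neurons of the incoming norm times the outgoing norm is at most $2d+\sqrt2d^2\le2d^2$. After each neuron is rescaled to make these two norms equal, $\Pi$ equals this sum.

Compose the first $l-1$ of these networks, select the constant coordinate and $z_l$, and merge adjacent linear maps. The result has depth $l$. Since the Frobenius norm is submultiplicative, it has $\Pi\le C_L:=\sqrt2\,(2d^2)^L$. The coordinate $z_l$ is not moving for any $\gamma_{l'}$ with $l'\ge l$, so $z_l(x^{(l-1)})=\delta z_l(\xi)$. This proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

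\paragraph{Parameters.} Define $p_1=1+\kappa$ and $p_l^{2/l}=p_{l-1}^{2/l}+(2\kappa C_L)^{2/l}$ for $2\le l\le H$. Since $C_L$ depends only on $L$, we can fix $\kappa\in(0,1)$ with $p_H<1+\varepsilon$. Let $\theta=\varepsilon/(2Lm^{L/2})$. Apply Proposition~\ref{prop:tests}, and then Proposition~\ref{prop:hide} with
\[
\eta=\min\Big\{2^{-L-1}\theta,\ \kappa/\max_{l,j}c_{l,j}\Big\}.
\]
We use the dataset \eqref{eq:data}. Networks are viewed as functions of $x$, and we abbreviate $g^{\omega,\delta}$ to $g^\omega$.

\paragraph{The parallel network.} Define vectors indexed by the samples by
\[
G_{1,i}=\delta z_1(\xi)-\delta c_{1,i},\qquad G_{l,i}=(G_{l-1,i})_++\kappa\big(\delta z_l(\xi)-\delta c_{l,i}\big).
\]
Then $(G_{l,i})_+=\delta F_{l,i}(\xi)$. Since $\delta z_1(\xi)$ is a coordinate of the sample and $\delta c_{1,i}\le\kappa$, we have $P_1(G_{1,i})\le p_1$. By Proposition~\ref{prop:hide}(ii) and $\delta c_{l,i}\le1$, the second term of $G_{l,i}$ has $P_l\le2\kappa C_L$. Lemma~\ref{lem:basic}(i) and (ii) give $P_l(G_{l,i})\le p_l$ by induction. Hence $(G_{H,i})_+\in(1+\varepsilon)\cV_L$, and
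\[
D_L\le\Pp_{L,m}\le(1+\varepsilon)m .
\]

\paragraph{Assigning neurons to chains.} Let $f$ be any scalar network of depth $L$, with arbitrary widths and arbitrary biases, and let $\Pi=\Pi(f)$. Let $g_{l,k}$ be the input of neuron $k$ in layer $l$, so that $f=g_{L,1}$. Let $\rho_{1,k}$ be the norm of column $k$ of $\W_1$, and put
\[
\rho_{l+1,k}=\sum_{k'}|\W_{l+1}(k',k)|\,\rho_{l,k'} .
\]
By the Cauchy--Schwarz inequality, $\rho_{L,1}\le\Pi$. If $\rho_{l,k}>0$, then $g_{l,k}/\rho_{l,k}\in\cG_l$. Otherwise $g_{l,k}$ is constant.

Fix $\omega$, and apply Proposition~\ref{prop:tests}(ii) to $g_{l,k}^\omega/\rho_{l,k}$. Each hidden neuron receives an \emph{owner} $o_{l,k}\in[m]$, depending on $\omega$, such that for all $j$
\begin{equation}\label{eq:owner}
|\lambda_{l,j}((g_{l,k}^\omega)_+)|\le\ind[j=o_{l,k}]\,|\lambda_{l-1,j}(g_{l,k}^\omega)|+\zeta_{l,k},
\end{equation}
where $\zeta_{l,k}=\theta\rho_{l,k}+2^{L+1}\dist_Z(g_{l,k}^\omega,\cT_{l-1})$. For a constant neuron, \eqref{eq:owner} holds with any owner. By Proposition~\ref{prop:hide}(i), $\E\,\zeta_{l,k}\le2\theta\rho_{l,k}$.

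Let $\rho^j_{1,k}=\rho_{1,k}$ and $E_{1,k}=0$, and define
\[
\rho^j_{l+1,k}=\sum_{k':\,o_{l,k'}=j}|\W_{l+1}(k',k)|\,\rho^j_{l,k'},\qquad
E_{l+1,k}=\sum_{k'}|\W_{l+1}(k',k)|\,(E_{l,k'}+\zeta_{l,k'}).
\]
We claim that, for $l\in[L]$ and all $j$ and $k$,
\begin{equation}\label{eq:unroll}
|\lambda_{l-1,j}(g_{l,k}^\omega)|\le\rho^j_{l,k}+E_{l,k},\qquad\E\,E_{l,k}\le2\theta(l-1)\rho_{l,k}.
\end{equation}
For $l=1$ this is the Lipschitz bound on $g_{1,k}^\omega$. Since the functionals vanish on constants, the biases drop out:
\[
\lambda_{l,j}(g^\omega_{l+1,k})=\sum_{k'}\W_{l+1}(k',k)\,\lambda_{l,j}((g^\omega_{l,k'})_+).
\]
The inductive step now follows from \eqref{eq:owner} and the bound on $\E\,\zeta_{l,k}$. Writing $\rho^j=\rho^j_{L,1}$ and $E=E_{L,1}$, the case $l=L$ of \eqref{eq:unroll} gives
\begin{equation}\label{eq:out}
|\lambda_{H,j}(f^\omega)|\le\rho^j+E,\qquad\E\,E\le2\theta L\,\Pi=\varepsilon m^{-L/2}\,\Pi .
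\end{equation}

\paragraph{Dividing the weights.} For $l\le H$, let $\W_l^j$ consist of the columns of $\W_l$ whose neurons are owned by $j$. Let $\W_L^j$ consist of the entries of $\W_L$ that leave neurons owned by $j$. Then $\sum_j\|\W_l^j\|_F^2=\|\W_l\|_F^2$ for every $l\in[L]$.

By induction and the Cauchy--Schwarz inequality, the vector $(\rho^j_{l,k})_{k:\,o_{l,k}=j}$ has norm at most $\prod_{i\le l}\|\W_i^j\|_F$ for $l\le H$. Therefore $\rho^j\le\prod_{l=1}^L\|\W_l^j\|_F$. H\"older's inequality gives
\[
\sum_{j=1}^m(\rho^j)^{2/L}\le\sum_{j=1}^m\prod_{l=1}^L\big(\|\W_l^j\|_F^2\big)^{1/L}\le\prod_{l=1}^L\big(\|\W_l\|_F^2\big)^{1/L}=\Pi^{2/L}.
\]
Hence $\min_j\rho^j\le m^{-L/2}\Pi$ and $\sum_j\rho^j\le\Pi$ for every $\omega$. With \eqref{eq:out}, we conclude that every network $f$ satisfies
\begin{equation}\label{eq:key}
\E\min_j|\lambda_{H,j}(f^\omega)|\le(1+\varepsilon)m^{-L/2}\,\Pi,\qquad
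\Big|\E\sum_j\lambda_{H,j}(f^\omega)\Big|\le(1+\varepsilon)\,\Pi .
\end{equation}

\paragraph{The three lower bounds.} If $f$ interpolates the data, then $f^\omega=\sum_iF_{H,i}$ on $Z$. By Proposition~\ref{prop:tests}(i), $\lambda_{H,j}(f^\omega)=1$ for all $j$ and $\omega$. The first inequality in \eqref{eq:key} gives $\Pi\ge m^{L/2}/(1+\varepsilon)\ge(1-\varepsilon)m^{L/2}$.

The map $f\mapsto\E\sum_j\lambda_{H,j}(f^\omega)$ is a linear functional of the values of $f$ at the samples, and it takes the value $m$ on the labels. Each element of $\cV_L$ is the output of a depth-$L$ network with $\Pi\le1$. By the second inequality in \eqref{eq:key}, this functional divided by $1+\varepsilon$ is feasible for \eqref{eq:D}. So $D_L\ge(1-\varepsilon)m$.

Finally, each element of $\cV_{L-1}$ is the vector of values of some $g\in\cG_H$. By Propositions~\ref{prop:tests}(iii) and~\ref{prop:hide}(i), $|\E\,\lambda_{H,1}(g^\omega)|\le2^L\eta\le\varepsilon$. This functional takes the value $1$ on the labels, so $D_{L-1}\ge1/\varepsilon$. \qed

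\subsection{Proof of Corollary~\ref{cor:norm}}

Take $\varepsilon=1/2$ in Theorem~\ref{thm:fixed}, and let $f_1,\dots,f_m$ be the branches constructed in its proof. Regard the weights on the constant coordinate as biases, and embed $\R^{2L-3}$ in $\R^n$ as a coordinate subspace. The map $f\mapsto sf(\cdot/s)$ keeps the weights of a network and multiplies its biases by $s$. Choose $s\in(0,1]$ such that all points $s(\omega+\delta\xi)$ lie in $\Omega$, and let $\tilde f_j=sf_j(\cdot/s)$.

Under either convention for the biases, $\cR(\tilde f_j)\le3/2$. The lower bound of Theorem~\ref{thm:fixed} allows free biases, so $\cR(\sum_j\tilde f_j)\ge m^{L/2}/2$. If $\cR$ were equivalent to a $p$-seminorm, we would have $m^{L/2}=O(m^{1/p})$ as $m\to\infty$. This forces $p\le2/L$. \qed

\section{Proofs of main results for growing depth}\label{app:deep}

We use the least-squares formula. If $\A$ has independent rows and $\mathbf G=\A\A^T$, then
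\begin{equation}\label{eq:gram}
\min\{\|\W\|_F^2:\ \A\W=\mathbf B\}=\tr(\mathbf B^T\mathbf G^{-1}\mathbf B).
\end{equation}
We also use the following lemma, which is proved in Appendix~\ref{app:aux}. It is a two-sample instance of the spike-free property of \citet{EP21a}.

\begin{lemma}\label{lem:lin}
If $\langle a,b\rangle\ge0$, then for every $\W$ there is $\W'$ with $\|\W'\|_F\le\|\W\|_F$, $a\W'=(a\W)_+$ and $b\W'=(b\W)_+$.
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:lower}}

We claim that
\begin{align}
A(a\W,b\W)&\le\tfrac12\|\W\|_F^2\,A(a,b)&&\text{if }\langle a,b\rangle\ge0,\label{eq:A1}\\
A((a\W)_+,(b\W)_+)&\le\tfrac12\|\W\|_F^2\,A(a,b)&&\text{for all }a,b.\label{eq:A2}
\end{align}
If $A(a,b)=0$, all four sides vanish. By homogeneity, we may otherwise assume that $\|a\|=\|b\|=1$ and $c=\langle a,b\rangle<1$.

Consider \eqref{eq:A1}. If $\langle a\W,b\W\rangle\ge0$, both values of $A$ are ordinary areas. A linear map multiplies area by at most the product of its two largest singular values, which is at most $\frac12\|\W\|_F^2$. If $\langle a\W,b\W\rangle<0$, then \eqref{eq:gram} and $c\ge0$ give
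\[
\|\W\|_F^2\ge\frac{\|a\W\|^2+\|b\W\|^2-2c\langle a\W,b\W\rangle}{1-c^2}\ge\frac{2\|a\W\|\|b\W\|}{\sqrt{1-c^2}},
\]
which is \eqref{eq:A1}.

For $c\ge0$, inequality \eqref{eq:A2} follows from \eqref{eq:A1} and Lemma~\ref{lem:lin}. Let $c<0$, so that $A(a,b)=1$. For a column $w$ of $\W$, put $s=\langle a,w\rangle_+$ and $t=\langle b,w\rangle_+$. Then
\[
s^2+t^2=\langle sa+tb,w\rangle\le\sqrt{s^2+t^2}\,\|w\|,
\]
so $s^2+t^2\le\|w\|^2$. Summing over the columns gives $\|(a\W)_+\|^2+\|(b\W)_+\|^2\le\|\W\|_F^2$, which implies \eqref{eq:A2}.

Now let $f$ interpolate the data. Apply \eqref{eq:A2} to its hidden layers. The inputs of the last layer are entrywise nonnegative, so \eqref{eq:A1} applies to that layer. We obtain $A(y_i,y_j)\le2^{-L}\,\Pi(f)^2A(x_i,x_j)$. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}

\paragraph{The dual bound.} Every $v\in\cV_L$ is the vector of values of a positively homogeneous $1$-Lipschitz function. Thus $|sv_i-s'v_j|\le\|sx_i-s'x_j\|$ for $s,s'\ge0$. If the right side is nonzero and $a\in\R^K$ is a unit vector, the functional
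\[
\Y\mapsto\frac{\langle sy_i-s'y_j,a\rangle}{\|sx_i-s'x_j\|}
\]
is therefore feasible for \eqref{eq:D}. Hence $\Gamma\le D_L$. Lemma~\ref{lem:basic} gives $D_L\le D_3\le P_3$.

\paragraph{The network.} Express the samples in an orthonormal basis of their span, which has dimension $r\le N$. A network in these coordinates gives one in the original coordinates with the same $\Pi$. By homogeneity and consistency, we may delete zero samples, rescale each pair $(x_i,y_i)$ so that $\|x_i\|_1=1$, and delete repetitions. Let $n\le N$ samples remain.

For $w$ uniform on $[-1,1]^r$ and $x\ne0$, the event $|\langle w,x\rangle|<\|x\|_\infty/N^2$ has probability at most $1/N^2$. To see this, condition on all coordinates of $w$ except one where $|x|$ is largest. By a union bound, there is $w\in[-1,1]^r$ for which the numbers $t_i=1+\langle w,x_i\rangle\in[0,2]$ satisfy $|t_i-t_j|\ge\|x_i-x_j\|_\infty/N^2$ for all $i,j$. Then
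\[
\|y_i-y_j\|\le N^{5/2}\,\Gamma\,|t_i-t_j|,\qquad\|y_i\|\le\Gamma .
\]
Order the samples so that $t_1<\dots<t_n$. The piecewise linear interpolant of the points $(t_i,y_i)$ is $y_1+\sum_{i<n}b_i(t-t_i)_+$, with $\|b_i\|\le2N^{5/2}\Gamma$. So the data are interpolated by the composition
\[
x\ \mapsto\ \big((x)_+,(-x)_+\big)\ \mapsto\ (s,t)=\big(\|x\|_1,\ \|x\|_1+\langle w,x\rangle\big)\ \mapsto\ \big((s)_+,((t-t_is)_+)_{i<n}\big),
\]
followed by the linear map with rows $y_1,b_1,\dots,b_{n-1}$. The four weight matrices $\M_1,\dots,\M_4$ have squared Frobenius norms at most $2N$, $6N$, $5N$ and $4N^6\Gamma^2$. The product of their norms is at most $16N^{9/2}\Gamma$.

For $L=3$, use the layers $\M_1,\M_2\M_3,\M_4$. For $L\ge4$, note that $s,t\ge0$, so a ReLU leaves them unchanged. Use $\M_1,\M_2$, then $L-4$ identity matrices of size two, and then $\M_3,\M_4$. Each identity matrix has norm $\sqrt2$, which gives the stated bounds.

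\paragraph{Labels on a ray.} Let $\Y=ya^T$ with $y\ge0$ and $\|a\|=1$. Multiplying the last layer by $a$ or by $a^T$ shows that $P_L(\Y)=P_L(y)$. Lemma~\ref{lem:basic}(ii) gives $P_L(y)\le P_3(y)$. \qed

\subsection{Proof of Corollary~\ref{cor:class}}

For unit vectors, $\|sx_i-s'x_j\|^2=(s-s')^2+ss'\|x_i-x_j\|^2$. This is at least $(s-s')^2$. If the labels differ, it is also at least $\Delta^2(s+s')^2/4$, because $\Delta\le2$. Hence $\Gamma\le2/\Delta$, and Proposition~\ref{prop:upper} gives $D_L\le32N^{9/2}/\Delta$. For two samples with different labels, $A(y_i,y_j)=1\ge A(x_i,x_j)>0$. Proposition~\ref{prop:lower} gives $P_L\ge2^{L/2}$, and the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:rank1}}

By homogeneity, every scalar network satisfies $f(\X)=f(a^T)(c)_++f(-a^T)(-c)_+$. The vectors $(c)_+$ and $(-c)_+$ are independent. So both problems reduce to the two samples $\pm a^T$ with labels $\alpha$ and $\beta$.

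\paragraph{Upper bounds.} The vectors $(1,0)$ and $(0,1)$ belong to $\cV_L$ for every $L\ge2$. By Lemma~\ref{lem:basic}, $D_L\le|\alpha|+|\beta|$ and $P_L\le(|\alpha|^{2/L}+|\beta|^{2/L})^{L/2}$. If $\alpha\beta\ge0$, we may assume $\alpha,\beta\ge0$ after changing the sign of the output. Then $P_L\le P_2\le\alpha+\beta$.

\paragraph{The dual value.} In any network, let $\A_1$ have the rows $(\pm a^T\W_1)_+$. These rows have disjoint supports, so both $\|\A_1\|_F$ and the norm of their sum are at most $\|\W_1\|_F$. All later layers have nonnegative inputs. By Lemma~\ref{lem:lin}, each later ReLU layer $\W_l$ acts on the two samples as a linear map $\W_l'$ of no larger norm.

In particular, each $v\in\cV_L$ has the form $\A_1\W_2'\cdots\W_{L-1}'$, so $v_1+v_2\le1$. Since $v\ge0$, the vector $(\operatorname{sign}\alpha,\operatorname{sign}\beta)$ is dual feasible. Thus $P_L\ge D_L\ge|\alpha|+|\beta|$.

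\paragraph{The primal value for $\alpha\beta<0$.} Let $\A=\A_1\W_2'\cdots\W_{L-1}'$ be the last hidden layer of an interpolant $f$. Its rows are nonnegative and give outputs of opposite signs, so they are independent. With $\mathbf G=\A\A^T$, we have $(\mathbf G^{-1})_{12}\le0$. By \eqref{eq:gram},
\[
\|\W_L\|_F^2\ge(\mathbf G^{-1})_{11}\alpha^2+(\mathbf G^{-1})_{22}\beta^2+2(\mathbf G^{-1})_{12}\alpha\beta\ge(\mathbf G^{-1})_{11}\alpha^2+(\mathbf G^{-1})_{22}\beta^2 .
\]
Using \eqref{eq:gram} again, there is $\W_L'$ with $\|\W_L'\|_F\le\|\W_L\|_F$ and $\A\W_L'=\operatorname{diag}(\alpha,\beta)$.

Proposition~2 of \citet{WEP23}, after balancing the factors, states that every factorization $\M=\M_1\cdots\M_L$ satisfies $\prod_l\|\M_l\|_F\ge(\sum_i\sigma_i(\M)^{2/L})^{L/2}$, where the $\sigma_i(\M)$ are the singular values. Applied to $\operatorname{diag}(\alpha,\beta)=\A_1\W_2'\cdots\W_L'$, it gives $\Pi(f)\ge(|\alpha|^{2/L}+|\beta|^{2/L})^{L/2}$. \qed

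\section{Proofs of auxiliary results}\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:basic}}

(i) Rescale the layers of networks $f$ and $f'$ so that their squared norms all equal $\Pi(f)^{2/L}$ and $\Pi(f')^{2/L}$, respectively. Place the networks side by side and add their outputs. Every layer of the result has squared norm $\Pi(f)^{2/L}+\Pi(f')^{2/L}$.

(ii) Append a ReLU and the weight $1$ to a scalar network. This gives the first claim. It also gives $\cV_L\subset\cV_{L+1}$, and hence the second.

(iii) If $\bL$ is feasible and $\Y=\sum_jv_ja_j^T$ with $v_j\in\cV_L$, then $\tr(\bL^T\Y)\le\sum_j\|a_j\|$. So $D_L\le\Pp_{L,m}$. A standard interpolant $f$ gives such a decomposition, with one term for each neuron of its last hidden layer. By the Cauchy--Schwarz inequality it has $\sum_j\|a_j\|\le\Pi(f)$, so $D_L\le P_L$. Finally, $P_L(v_ja_j^T)\le\|a_j\|$. For a decomposition with $m$ terms, part (i) and H\"older's inequality give
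\[
P_L^{2/L}\le\sum_j\|a_j\|^{2/L}\le m^{1-2/L}\Big(\sum_j\|a_j\|\Big)^{2/L}.
\]

(iv) Consider a hidden layer with incoming weight vectors $w_k$. Let its activation matrix $\A$ have columns $a_k\in\R^N$. By Carath\'eodory's theorem for cones, there are $s_k\ge0$, at most $N(N+1)/2+1$ of them nonzero, such that
\[
\sum_ks_k^2\big(a_ka_k^T,\|w_k\|^2\big)=\sum_k\big(a_ka_k^T,\|w_k\|^2\big).
\]
Replace $w_k$ by $s_kw_k$ and delete the zero neurons. The norm of the layer is unchanged, and the new activation matrix satisfies $\A'\A'^T=\A\A^T$. Hence $\A=\A'\mathbf Q$ for some $\mathbf Q$ of spectral norm at most one. Replacing the next weight matrix $\W$ by $\mathbf Q\W$ preserves the outputs on $\X$ and does not increase $\Pi$. Do this for each hidden layer in turn, and pad with zero neurons. \qed

\subsection{Proof of Lemma~\ref{lem:lin}}

We treat each column $w$ of $\W$ separately. If $\langle a,w\rangle$ and $\langle b,w\rangle$ are both nonnegative, keep $w$. If both are nonpositive, replace $w$ by $0$. Otherwise we may assume that $\langle a,w\rangle>0>\langle b,w\rangle$. The projection $\tilde w=w-\langle b,w\rangle b/\|b\|^2$ satisfies $\|\tilde w\|\le\|w\|$ and $\langle b,\tilde w\rangle=0$. Since $\langle a,b\rangle\ge0$, it also satisfies $\langle a,\tilde w\rangle\ge\langle a,w\rangle$. Replace $w$ by $\tilde w\,\langle a,w\rangle/\langle a,\tilde w\rangle$. \qed

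\end{document}
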